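\documentclass{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Graph Covers and the Critical Temperature of the Ising Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ruozzi proved that passing to a graph cover cannot increase the normalized partition function of an attractive binary model. We prove a comparison for individual spins: in a ferromagnetic Ising model with nonnegative fields, every spin of every cover, finite or infinite, is at least as magnetized as the spin below it. Hence the critical temperature of a graph is at least that of any of its quotients. We show that the inequality is strict for every proper quotient of a Cayley graph by a normal subgroup, provided the quotient has a phase transition. These are the Ising counterparts of the percolation theorems of Benjamini and Schramm and of Martineau and Severo. Applied to the covering of a torus of side $r$ by $\Z^d$, with $d>4$, the comparison gives the upper bounds predicted by finite-size scaling: the critical susceptibility is $O(r^{d/2})$, and the critical two-point function is $O(|x|^{2-d}+r^{-d/2})$. The proofs rest on a variant of the GHS inequality that compares an external field with freezing a whole set of spins at once.
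\end{abstract}

\section{Introduction}

A cover of a graph has the same local structure as the graph, but some of its cycles have been unwound. Comparing a graphical model with its covers therefore isolates the effect of cycles. Ruozzi \cite{ruozzi} proved that $Z(H)\le Z(G)^k$ for every $k$-cover $H$ of a binary log-supermodular model $G$. With Vontobel's description of the Bethe partition function by covers \cite{vontobel}, this shows that the Bethe approximation is a lower bound for such models. An inequality between partition functions cannot be differentiated, however, so it does not compare marginals, correlations, or critical points.

For percolation, such comparisons are basic tools. Benjamini and Schramm \cite{bs} showed that the critical probability of a graph is at most that of any quotient, and asked when the inequality is strict. Martineau and Severo \cite{ms} answered their question. Both proofs explore a cluster in the quotient and lift it edge by edge, which is possible because the edges are independent. In the random-cluster representation of the Ising model they are dependent, and the dependence works against the argument: an edge is more likely to be open when it closes a cycle, and that cycle may be absent from the cover. Comparisons of the Ising model with a tree are classical \cite{fisher,krinsky}. To our knowledge, even the non-strict comparison of critical temperatures has been open for general covers.

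We prove that if $p:H\to G$ is a covering of ferromagnetic Ising models with nonnegative fields, then the magnetizations satisfy
\[
m_H(u)\ \ge\ m_G(p(u))\qquad\text{for every vertex $u$ of $H$}
\]
(Theorem \ref{thm:main}). No symmetry is assumed, and the cover may have infinitely many sheets. It follows that $\beta_c(H)\le\beta_c(G)$. Integrating over the field recovers Ruozzi's inequality for these models. By keeping track of the slack in the proof, we also obtain $\beta_c(H)<\beta_c(G)$ whenever the degrees are bounded, each vertex of $H$ is within bounded distance of another vertex with the same image, and $\beta_c(G)$ is finite (Theorem \ref{thm:strict}).

The main tool is a variant of the Griffiths--Hurst--Sherman (GHS) inequality, proved in Section \ref{sec:chord}. It takes the place of independence in the percolation argument. In Section \ref{sec:torus} we apply the comparison to periodic boundary conditions. Above four dimensions, the critical susceptibility of a torus of side $r$ was predicted in the 1980s to have order $r^{d/2}$ \cite{bnpy,bz}. The corresponding ``plateau'' of height $r^{-d/2}$ in the two-point function is known for high-dimensional percolation \cite{hms}. For the Ising model, Liu, Panis, and Slade \cite{lps} proved the lower bound. We prove the matching upper bound for the nearest-neighbor model in every dimension $d>4$ (Theorem \ref{thm:torus}).

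\section{Ferromagnetic Graphical Models}

\begin{definition}
A \textbf{ferromagnet} $G=(V,J,h)$ consists of a countable set $V$, couplings $J_{xy}=J_{yx}\in[0,\infty)$ for distinct $x,y\in V$, and fields $h_x\in[0,\infty)$. For each $x$, only finitely many $J_{xy}$ are nonzero.
\end{definition}

When $V$ is finite, a configuration $\sigma\in\{-1,1\}^V$ has weight
\[
f^G(\sigma)=\exp\Big(\sum_{\{x,y\}}J_{xy}\sigma_x\sigma_y+\sum_x h_x\sigma_x\Big).
\]
We write $Z(G)=\sum_\sigma f^G(\sigma)$, and we write $\av{\cdot}_G$ and $\Cov_G$ for expectation and covariance under $f^G/Z(G)$.

For $U\subseteq V$, let $G[U]$ be the ferromagnet obtained by \emph{freezing} the spins outside $U$ to $+1$. It has vertex set $U$, the same couplings within $U$, and fields $h_x+\sum_{y\notin U}J_{xy}$. For finite $G$, freezing is the same as conditioning, and it is also the limit in which the fields outside $U$ tend to infinity.

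\begin{definition}
The \textbf{magnetization} of $G$ at $x$ is
\[
m_G(x)=\inf\{\av{\sigma_x}_{G[U]} : U\subseteq V \text{ finite},\ x\in U\}.
\]
If $h\equiv0$, the \textbf{two-point function} $\tau_G(x,y)$ is the supremum, over finite $U\ni x,y$, of $\av{\sigma_x\sigma_y}$ in the zero-field model on $U$ with couplings $J$.
\end{definition}

These are the usual plus-state magnetization and free-state two-point function. For finite $G$ they equal $\av{\sigma_x}_G$ and $\av{\sigma_x\sigma_y}_G$. We set $m_{G[U]}(x)=1$ for $x\notin U$. By Griffiths' inequalities (Theorem \ref{thm:classical}), $m_G(x)$ is nonnegative, and it does not decrease when couplings or fields are raised or when spins are frozen. We refer to this as \emph{monotonicity}.

\subsection{Graph Covers}

A \emph{covering} of graphs is a surjective homomorphism that maps the neighbors of each vertex bijectively onto the neighbors of its image. It is a \emph{$k$-cover} if each fiber has $k$ elements. Couplings and fields on the base are lifted to the cover. Our main theorem needs only the following weaker notion, a weighted form of the one used in percolation \cite{bs,ms}.

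\begin{definition}\label{def:weak}
Let $H$ and $G$ be ferromagnets. A map $p:V_H\to V_G$ is a \textbf{weak covering} if, for all $u\in V_H$ and all $y\in V_G\setminus\{p(u)\}$,
\[
h^H_u\ge h^G_{p(u)}\qquad\text{and}\qquad \sum_{v\in p^{-1}(y)}J^H_{uv}\ge J^G_{p(u)y}.
\]
\end{definition}

Weak coverings are preserved by freezing whole fibers. That is, for every $U\subseteq V_G$, the map $p$ restricts to a weak covering $H[p^{-1}(U)]\to G[U]$. The condition on the new fields follows by summing the condition on the couplings over $y\notin U$.

\subsection{Critical Temperatures}

For a locally finite graph $G$, let $G_\beta$ be the zero-field ferromagnet with coupling $\beta$ on each edge. If $G$ is connected, its critical inverse temperature is
\[
\beta_c(G)=\inf\{\beta>0: m_{G_\beta}(x)>0\}\in[0,\infty].
\]
It does not depend on $x$, and it is positive when $G$ has bounded degree.

If a group $\Gamma$ acts on a graph $H$ by automorphisms, the \emph{quotient} $H/\Gamma$ is the simple graph whose vertices are the orbits, with two distinct orbits adjacent when some edge joins them. The projection $H_\beta\to(H/\Gamma)_\beta$ is a weak covering. We address the Ising form of the problem treated in \cite{bs,ms}.

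\begin{question}\label{q}
Is $\beta_c(H)\le\beta_c(G)$ whenever $G$ is covered by $H$ or is a quotient of $H$? When is the inequality strict?
\end{question}

\section{The GHS Inequality and Related Results}

We use four classical correlation inequalities.

\begin{theorem}\label{thm:classical}
The following hold in every finite ferromagnet.
\begin{enumerate}
\item \textup{(Griffiths \cite{griffiths,ks})} For each $A\subseteq V$, $\av{\prod_{x\in A}\sigma_x}$ is nonnegative and is nondecreasing in every coupling and field.
\item \textup{(FKG \cite{fkg})} Any two nondecreasing functions of $\sigma$ have nonnegative covariance.
\item \textup{(GHS \cite{ghs})} $\Cov(\sigma_x,\sigma_y)$ is nonincreasing in every field.
\item \textup{(Lebowitz \cite{lebowitz})} If $h\equiv0$, then
$\Cov(\sigma_x\sigma_y,\sigma_a\sigma_b)\le\av{\sigma_x\sigma_a}\av{\sigma_y\sigma_b}+\av{\sigma_x\sigma_b}\av{\sigma_y\sigma_a}$.
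\end{enumerate}
\end{theorem}

A set function $F$ is \emph{submodular} if, for each $v$, the increment $F(A\cup\{v\})-F(A)$ is nonincreasing in $A\not\ni v$. The next consequence of GHS was used by Bresler, Koehler, and Moitra \cite{bkm} for learning graphical models.

\begin{lemma}\label{lem:submod}
In a finite ferromagnet, fix a vertex $u$ and let $F(A)=\av{\sigma_u\mid\sigma\equiv1\text{ on }A}$. Then $F$ is nondecreasing and submodular. Its increments are nonincreasing in every field.
\end{lemma}
\begin{proof}
For $v\notin A$,
\[
F(A\cup\{v\})-F(A)=\int_0^\infty\Cov_{A,s}(\sigma_u,\sigma_v)\,ds,
\]
where the covariance is taken with $A$ frozen and the field at $v$ raised by $s$. The integrand is nonnegative by FKG. By GHS it does not increase when a field is raised or a further spin is frozen.
\end{proof}

The following is a standard property of submodular functions; see \cite{lovasz}.

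\begin{lemma}\label{lem:random}
Let $F$ be nondecreasing and submodular on the subsets of a finite set $Y$. If $P$ is a random subset of $Y$ with $\Pr(v\in P)\ge\theta$ for all $v\in Y$, then
\[
\mathbb{E}F(P)\ge(1-\theta)F(\emptyset)+\theta F(Y).
\]
\end{lemma}
\begin{proof}
Write $Y=\{v_1,\dots,v_k\}$ and $d_i=F(\{v_1,\dots,v_i\})-F(\{v_1,\dots,v_{i-1}\})\ge0$. Adding the elements of $P$ in order and using submodularity gives $F(P)\ge F(\emptyset)+\sum_{i:v_i\in P}d_i$. Take expectations, and note that $\sum_i d_i=F(Y)-F(\emptyset)$.
\end{proof}

For strict inequalities we also need to move one argument of a covariance along a path. The proof uses the familiar device of applying FKG to a function corrected by a linear term \cite{newman}.

\begin{lemma}\label{lem:path}
Consider a finite ferromagnet with $h_v+\sum_zJ_{vz}\le L$ for all $v$. Let $\beta>0$ and $\kappa=\min\{1,\beta\}/\cosh^2L$. Suppose that $a$ and $b$ are joined by a path of length at most $\ell$ whose couplings are all at least $\beta$. Then, for every vertex $x$,
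\[
\Cov(\sigma_x,\sigma_b)\ge\kappa^{\ell}\Cov(\sigma_x,\sigma_a),
\qquad\text{and}\qquad
\Cov(\sigma_a,\sigma_b)\ge\kappa^{\ell+1}.
\]
\end{lemma}
\begin{proof}
The conditional mean of $\sigma_v$ given the other spins is $g_v=\tanh(h_v+\sum_zJ_{vz}\sigma_z)$. Hence $|\av{\sigma_v}|\le\tanh L$, and every spin has variance at least $\kappa$. The second claim therefore follows from the first with $x=a$.

It suffices to prove the first claim for a path of length one. Then $g_b-\kappa\sigma_a$ is nondecreasing in $\sigma$, because $\tanh'\ge\cosh^{-2}L$ on $[-L,L]$. For $x\ne b$, FKG gives
\[
\Cov(\sigma_x,\sigma_b)=\Cov(\sigma_x,g_b)\ge\kappa\Cov(\sigma_x,\sigma_a).
\]
For $x=b$, use the variance bound and $\Cov(\sigma_b,\sigma_a)\le1$.
\end{proof}

\subsection{A Variant of the GHS Inequality}\label{sec:chord}

A field at one vertex is equivalent to freezing that vertex with a suitable probability. We show that a field on a set of vertices is at least as effective as freezing the whole set on the outcome of one coin toss. The bias of the coin does not deteriorate with the size of the set.

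Write $H-t\one_S$ for the ferromagnet $H$ with its fields on $S$ lowered by $t$. For $t>0$ and $a\in[0,1]$, put
\[
\theta_t(a)=\frac{w(1+a)}{2+w(1+a)},\qquad w=e^{2t}-1.
\]
We record that
\begin{equation}\label{eq:theta}
\theta_t(0)=\tanh t,\qquad \theta_t'(a)\ge\frac{w}{2(1+w)^2}\ge te^{-4t}.
\end{equation}

\begin{theorem}\label{thm:chord}
Let $H=(V,J,h)$ be a ferromagnet, let $Y\subseteq V$, and let $t>0$ and $a\in[0,1]$. Suppose that, for every $v\in Y$,
\[
h_v\ge t\qquad\text{and}\qquad m_{H-t\one_{\{v\}}}(v)\ge a.
\]
Then, with $\theta=\theta_t(a)$, every $u\in V$ satisfies
\begin{equation}\label{eq:chord}
m_H(u)\ge(1-\theta)\,m_{H-t\one_Y}(u)+\theta\,m_{H[V\setminus Y]}(u).
\end{equation}
Equality holds if $H$ is finite, $Y=\{v\}$, and $a=m_{H-t\one_{\{v\}}}(v)$.
\end{theorem}
\begin{proof}
First let $H$ be finite, and put $H^0=H-t\one_Y$. Consider the random pair $(\sigma,P)$, with $P\subseteq Y$, whose law is proportional to
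\[
f^{H^0}(\sigma)\,w^{|P|}\,\one\{\sigma\equiv1\text{ on }P\}.
\]
Since $1+w\one\{\sigma_v=1\}=e^te^{t\sigma_v}$, the law of $\sigma$ is that of $H$. Given $P$, it is the law of $H^0$ with $P$ frozen. Thus $m_H(u)=\mathbb{E}F(P)$, where $F$ is the function of Lemma \ref{lem:submod} for $H^0$.

Fix $v\in Y$. Summing over $P\setminus\{v\}$ restores the fields on $Y\setminus\{v\}$. The odds that $v\in P$ are therefore $w$ times the probability of $\sigma_v=1$ in $H-t\one_{\{v\}}$. In other words,
\[
\Pr(v\in P)=\theta_t\big(m_{H-t\one_{\{v\}}}(v)\big)\ge\theta.
\]
Lemma \ref{lem:random} now gives (\ref{eq:chord}). The equality case follows from the same two identities.

For infinite $H$, take a finite set $W\ni u$. By monotonicity, the hypotheses hold for $H[W]$ and $Y\cap W$. Hence
\[
m_{H[W]}(u)\ge(1-\theta)\,m_{(H-t\one_Y)[W]}(u)+\theta\,m_{H[W\setminus Y]}(u).
\]
The right side is at least the right side of (\ref{eq:chord}). Take the infimum over $W$.
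\end{proof}

\section{Graph Covers and the Magnetization}

We now answer Question \ref{q} by applying Theorem \ref{thm:chord} to one fiber at a time. We then turn to tori, and finally to the role of the hypotheses.

\subsection{Monotonicity Under Covers}

The induction below replaces a field by zero or by infinity. A reduction to extreme fields also appears in the proof of the correlation inequality of Ding, Song, and Sun \cite{dss}.

\begin{theorem}\label{thm:main}
If $p:H\to G$ is a weak covering of ferromagnets, then $m_H(u)\ge m_G(p(u))$ for every $u\in V_H$.
\end{theorem}
\begin{proof}
Write $x=p(u)$. Suppose first that $G$ is finite; $H$ may be infinite. We use induction on $|V_G|$ and, for fixed $|V_G|$, on the number of nonzero fields of $G$. If all fields of $G$ vanish, then $m_G(x)=0$ by symmetry and there is nothing to prove.

Otherwise choose $y$ with $t=h^G_y>0$, and let $Y=p^{-1}(y)$. Define
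\begin{align*}
G^0&=G-t\one_{\{y\}}, & G^1&=G[V_G\setminus\{y\}],\\
H^0&=H-t\one_Y, & H^1&=H[V_H\setminus Y].
\end{align*}
Both $H^0\to G^0$ and $H^1\to G^1$ are weak coverings. The ferromagnet $G^0$ has fewer nonzero fields than $G$, and $G^1$ has fewer vertices, so the induction hypothesis applies to both.

Let $a=m_{G^0}(y)$ and $\theta=\theta_t(a)$. For each $v\in Y$, monotonicity and the induction hypothesis give
\[
m_{H-t\one_{\{v\}}}(v)\ge m_{H^0}(v)\ge a.
\]
Consequently,
\begin{align*}
m_H(u)&\ge(1-\theta)\,m_{H^0}(u)+\theta\,m_{H^1}(u)\\
&\ge(1-\theta)\,m_{G^0}(x)+\theta\,m_{G^1}(x)\\
&=m_G(x).
\end{align*}
The first line is Theorem \ref{thm:chord}, and the last is its equality case. The middle line is the induction hypothesis, together with $m_{H^1}(u)=m_{G^1}(x)=1$ when $x=y$.

For general $G$, take a finite set $W\ni u$ and put $U=p(W)$. The finite case gives
\[
m_{H[W]}(u)\ge m_{H[p^{-1}(U)]}(u)\ge m_{G[U]}(x)\ge m_G(x).
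\]
Take the infimum over $W$.
\end{proof}

\begin{corollary}\label{cor:betac}
Let $H$ be a connected, locally finite graph. If $G$ is covered by $H$, or is the quotient of $H$ by any group of automorphisms, then $\beta_c(H)\le\beta_c(G)$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} to $H_\beta\to G_\beta$.
\end{proof}

For Gaussian fields, the method of images expresses the covariance on a quotient as a sum over a fiber. For the Ising model it gives an upper bound.

\begin{corollary}\label{cor:images}
Let $p:H\to G$ be a weak covering of zero-field ferromagnets, and suppose that $m_H(u)=0$, as is always the case for finite $H$. Then, for all $y\in V_G$,
\[
\tau_G(p(u),y)\le\sum_{v\in p^{-1}(y)}\tau_H(u,v).
\]
\end{corollary}
\begin{proof}
Let $x=p(u)$ and $Y=p^{-1}(y)$. We may assume $x\neq y$. In a finite zero-field model, $\av{\sigma_x\sigma_y}=\av{\sigma_x\mid\sigma_y=1}$. Monotonicity and Theorem \ref{thm:main} therefore give
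\[
\tau_G(x,y)\le m_{G[V_G\setminus\{y\}]}(x)\le m_{H[V_H\setminus Y]}(u).
\]
For finite $W\ni u$, let $F$ be the function of Lemma \ref{lem:submod} for $H[W]$. The last quantity is at most
\[
F(Y\cap W)\le F(\emptyset)+\sum_{v\in Y\cap W}\big(F(\{v\})-F(\emptyset)\big).
\]
By that lemma, each summand is at most its value when all fields of $H[W]$ are set to zero, and this value is at most $\tau_H(u,v)$. Finally, the infimum of $F(\emptyset)$ over $W$ is $m_H(u)=0$.
\end{proof}

For ferromagnets, the inequality of \cite{ruozzi} is the endpoint of a monotone family of inequalities.

\begin{corollary}\label{cor:Z}
Let $H$ be a $k$-cover of a finite ferromagnet $G$, with lifted couplings and fields. Then $Z(H)/Z(G)^k$ is nondecreasing in each field $h_x\ge0$. In particular, $Z(H)\le Z(G)^k$.
\end{corollary}
\begin{proof}
The derivative of the logarithm of the ratio with respect to $h_x$ is $\sum_{u\in p^{-1}(x)}m_H(u)-k\,m_G(x)\ge0$. As all fields tend to infinity, the all-plus configurations dominate both partition functions, and the ratio tends to $1$.
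\end{proof}

\subsection{Strict Monotonicity of the Critical Temperature}

The proof of Theorem \ref{thm:main} discards the help that each spin of $Y$ receives from the fields on the rest of $Y$. We now use this help to pay for stronger couplings on the base graph. The plan of trading a local gain for a change in the parameter comes from Aizenman and Grimmett \cite{ag} and from \cite{ms}. Here the trade is made inside the induction.

\begin{theorem}\label{thm:strict}
Let $H$ and $G$ be connected graphs of maximum degree at most $\Delta$, let $R\geq1$ be an integer, and let $p:V_H\to V_G$ be a surjection such that:
\begin{enumerate}
\item[(a)] adjacent vertices of $H$ have equal or adjacent images;
\item[(b)] for each ordered pair $(x,y)$ of adjacent vertices of $G$, some injection $p^{-1}(x)\to p^{-1}(y)$ sends every vertex to one of its neighbors;
\item[(c)] every vertex of $H$ is within distance $R$ of a different vertex of the same fiber.
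\end{enumerate}
There is a continuous function $\delta:(0,\infty)\to(0,\infty)$, depending only on $\Delta$ and $R$, such that
\begin{equation}\label{eq:strict}
m_{H_\beta}(u)\ge(\tanh\beta)^{R+1}\,m_{G_{\beta+\delta(\beta)}}(p(u))
\end{equation}
for all $u\in V_H$ and $\beta>0$. In particular, if $\beta_c(G)<\infty$, then $\beta_c(H)<\beta_c(G)$.
\end{theorem}

Conditions (a) and (b) hold for every covering.

\begin{proof}
Fix $\beta>0$ and set
\begin{gather*}
\kappa=\frac{\min\{1,\beta\}}{\cosh^2(2\beta\Delta)},\qquad N=(\Delta+1)^{R+2},\\
c_1=\beta^2e^{-4\beta\Delta}\kappa^{3R+1},\qquad c_2=2e^2\Delta N\kappa^{-R-1},\qquad
\delta=\min\{\beta,\ 1/N,\ c_1/c_2\}.
\end{gather*}
Let $U\subseteq V_G$ be finite. Call a vertex \emph{deep in $U$} if the ball of radius $R$ around it lies in $U$, and call an edge deep in $U$ if both of its endpoints are. Let $n_U(x)$ be the number of neighbors of $x$ outside $U$. Call $h:U\to[0,\infty)$ \emph{admissible} if $h_x\in\{0,\beta,\dots,\beta n_U(x)\}$ for all $x\in U$. For admissible $h$, define two ferromagnets:
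\begin{itemize}
\item $H(U,h)$ has vertex set $p^{-1}(U)$, fields $h\circ p$, and coupling $\beta$ on the edges of $H$ within that set;
\item $G(U,h)$ has vertex set $U$, fields $h$, coupling $\beta+\delta$ on the edges that are deep in $U$, and coupling $\beta$ on the other edges of $G$ within $U$.
\end{itemize}
Lemma \ref{lem:path} applies with $L=2\beta\Delta$ to $G(U,h)$ and to $H(U,h)[W]$ for finite $W$. It still applies if fields are lowered. We claim that
\begin{equation}\label{eq:claim}
m_{H(U,h)}(u)\ge m_{G(U,h)}(p(u))\qquad\text{for all }u\in p^{-1}(U).
\end{equation}

\emph{The induction.} We use induction on $|U|$ and then on the number of nonzero fields. The case $h\equiv0$ is trivial. Otherwise choose $y\in U$ with $t=h_y>0$, so that $\beta\le t\le\beta\Delta$. Put $Y=p^{-1}(y)$, $U'=U\setminus\{y\}$, and $x=p(u)$. Let $h^0$ be $h$ with its value at $y$ replaced by zero. Let $h'$ be the restriction of $h$ to $U'$, raised by $\beta$ at each neighbor of $y$. Both are admissible. Define
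\[
G^0=G(U,h^0),\qquad G^1=G(U,h)[U'],\qquad G^2=G(U',h'),
\]
and write $m_i=m_{G^i}(x)$, with $m_1=m_2=1$ if $x=y$. Let $a=m_{G^0}(y)$ and $\theta=\theta_t(a)$. The equality case of Theorem \ref{thm:chord} gives
\begin{equation}\label{eq:target}
m_{G(U,h)}(x)=(1-\theta)m_0+\theta m_1.
\end{equation}
By (b), freezing $Y$ in $H(U,h)$ produces fields that are at least $h'\circ p$. Theorem \ref{thm:chord} and the induction hypothesis therefore give
\begin{equation}\label{eq:step}
m_{H(U,h)}(u)\ge(1-\theta')m_0+\theta' m_2,\qquad \theta'=\theta_t(a'),
\end{equation}
for any $a'\in[0,1]$ such that $m_{H(U,h)-t\one_{\{v\}}}(v)\ge a'$ for all $v\in Y$. As in Theorem \ref{thm:main}, the choice $a'=a$ is always allowed.

Since $h_y>0$, the vertex $y$ has a neighbor outside $U$, so no edge at $y$ is deep in $U$. Thus $G^1$ has fields $h'$. It follows that $G^2$ is obtained from $G^1$ by lowering the coupling by $\delta$ on the set $E'$ of edges that are deep in $U$ but not in $U'$. If $E'$ is empty, then $m_2=m_1$, and (\ref{eq:claim}) follows with $a'=a$.

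Suppose that $E'$ is nonempty. Each of its edges has an endpoint $z$ that is deep in $U$ and within distance $R$ of $y$. A shortest path from $z$ to $y$ lies in $U$. Hence every vertex in the set $D$ of endpoints of $E'$ is joined to $y$ by a path in $U$ of length at most $R+1$. In particular, $|D|,|E'|\le N$.

\emph{The gain.} Fix one such $z$ and a shortest path between $y$ and $z$. Let $v\in Y$. By (b), the path lifts to a path from $v$ to some $z_1\in p^{-1}(z)$. By (c), a path of length at most $R$ joins $z_1$ to a different vertex $z_2\in p^{-1}(z)$. By (a), this path projects into the ball of radius $R$ around $z$, so it lies in $p^{-1}(U)$. Now use the injections in (b) to lift the path from $z$ back to $y$, starting from $z_1$ and from $z_2$. The two lifts end at distinct vertices of $Y$, so one of them ends at a vertex $v'\ne v$. Thus $v$ and $v'$ are joined in $p^{-1}(U)$ by a path of length at most $3R$.

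Start from $H(U,h^0)[W]$, where $W$ is finite and contains this path, and raise the field at $v'$ by $t$. By Lemma \ref{lem:path}, the derivative of $\av{\sigma_v}$ is at least $\kappa^{3R+1}$ throughout. Let $W$ increase to $p^{-1}(U)$. Using monotonicity and then the induction hypothesis, we get
\[
m_{H(U,h)-t\one_{\{v\}}}(v)\ge m_{H(U,h^0)}(v)+t\kappa^{3R+1}\ge a+\beta\kappa^{3R+1}.
\]
So we may take $a'=a+\beta\kappa^{3R+1}$, which is at most $1$ because $Y$ is nonempty. By (\ref{eq:theta}),
\begin{equation}\label{eq:gain}
\theta'-\theta\ge c_1.
\end{equation}

\emph{The loss.} We show that
\begin{equation}\label{eq:loss}
m_1-m_2\le c_2\delta\,(m_1-m_0).
\end{equation}
This is clear if $x=y$, so let $x\ne y$. Put $\Phi=\exp(-\delta\sum_{bb'\in E'}\sigma_b\sigma_{b'})$. Then
\[
m_1-m_2=-\Cov_{G^1}(\sigma_x,\Phi)/\av{\Phi}_{G^1}.
\]
Since $\delta N\le1$, we have $e^{-1}\le\Phi\le e$, and flipping one spin changes $\Phi$ by at most $2e\delta\Delta$. Hence $\Phi+e\delta\Delta\sum_{b\in D}\sigma_b$ is nondecreasing. Applying FKG, GHS, and Lemma \ref{lem:path}, in that order, gives
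\begin{align*}
m_1-m_2&\le e^2\delta\Delta\sum_{b\in D}\Cov_{G^1}(\sigma_x,\sigma_b)\\
&\le e^2\delta\Delta\sum_{b\in D}\Cov_{G^0}(\sigma_x,\sigma_b)\\
&\le e^2\delta\Delta N\kappa^{-R-1}\Cov_{G^0}(\sigma_x,\sigma_y).
\end{align*}
Here we used that $G^1$ is $G^0$ conditioned on $\sigma_y=1$. For the same reason, $\Cov_{G^0}(\sigma_x,\sigma_y)=(1+a)(m_1-m_0)\le2(m_1-m_0)$. This proves (\ref{eq:loss}).

Combining (\ref{eq:target})--(\ref{eq:loss}), we obtain
\begin{align*}
m_{H(U,h)}(u)-m_{G(U,h)}(x)&\ge(\theta'-\theta)(m_1-m_0)-\theta'(m_1-m_2)\\
&\ge(c_1-c_2\delta)(m_1-m_0)\ \ge\ 0,
\end{align*}
which completes the proof of (\ref{eq:claim}).

\emph{The boundary layer.} Let $W\ni u$ be a finite subset of $V_H$, and take $U=p(W)$ and $h=\beta n_U$. By monotonicity, (b), and (\ref{eq:claim}),
\[
m_{H_\beta[W]}(u)\ge m_{H(U,h)}(u)\ge m_{G(U,h)}(p(u)).
\]
Let $Y_j$ be the set of vertices at distance exactly $j$ from $V_G\setminus U$. In $G(U,h)$, freeze $Y_1,\dots,Y_{R+1}$ in turn. Just before $Y_j$ is frozen, each of its vertices has field at least $\beta$. By Theorem \ref{thm:chord} with $t=\beta$ and $a=0$, the magnetization at $p(u)$ before each step is at least $\tanh\beta$ times its value after the step. Let $U''$ be the set of vertices left at the end. Every edge of $G$ that meets $U''$ is deep in $U$, so the final ferromagnet is $G_{\beta+\delta}[U'']$. Its magnetization is at least that of $G_{\beta+\delta}$. Taking the infimum over $W$ proves (\ref{eq:strict}).

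Finally, suppose $\beta_c(G)<\infty$. Since $\beta_c(G)>0$ and $\delta$ is continuous and positive, some $\beta<\beta_c(G)$ satisfies $\beta+\delta(\beta)>\beta_c(G)$. By (\ref{eq:strict}), $\beta_c(H)\le\beta$.
\end{proof}

\begin{corollary}\label{cor:cayley}
Let $H$ be a Cayley graph of a finitely generated group, and let $\Gamma$ be a nontrivial normal subgroup. If $\beta_c(H/\Gamma)<\infty$, then $\beta_c(H)<\beta_c(H/\Gamma)$.
\end{corollary}
\begin{proof}
Let the edges of $H$ be given by right multiplication by generators, and let $\Gamma$ act on the left. Condition (a) is clear. For (b), choose an edge $uv$ over $xy$ and send $\gamma u$ to $\gamma v$ for each $\gamma\in\Gamma$. For (c), fix $\gamma\in\Gamma\setminus\{1\}$ and let $R$ be its word length. By normality, $u$ and $u\gamma$ lie in the same fiber.
\end{proof}

\subsection{Periodic Boundary Conditions}\label{sec:torus}

Let $\T=(\Z/r\Z)^d$, where $r\ge3$ and $d\geq 2$. Write $\tau_\beta(x)$ and $\tau^\T_\beta(x)$ for the zero-field two-point functions between $0$ and $x$ on $\Z^d$ and on $\T$. Their sums over $x$ are the susceptibilities $\chi(\beta)$ and $\chi^\T(\beta)$. In this section $\beta_c=\beta_c(\Z^d)$ and $|\cdot|$ is the $\ell^\infty$ norm. Points of $\T$ are represented by $x\in\Z^d$ with $|x|\le r/2$. The constants $c,C>0$ depend only on $d$ and may change from line to line.

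We use the following known facts about $\Z^d$. The Messager--Miracle-Sol\'e inequalities \cite{mms} imply
\begin{equation}\label{eq:mms}
\tau_\beta(y)\le\tau_\beta(z)\qquad\text{whenever }|y|\ge d|z|.
\end{equation}
For $d>4$ and $\beta<\beta_c$,
\begin{equation}\label{eq:known}
\tau_\beta(x)\le C(1+|x|)^{2-d},\qquad \chi(\beta)\le\frac{C}{\beta_c-\beta}.
\end{equation}
The first bound follows from the infrared bound \cite{fss} and (\ref{eq:mms}), and the second is due to Aizenman \cite{aizenman}. Finally, Aizenman and Fern\'andez \cite{af} proved that, for $d>4$, the magnetization of $\Z^d$ at $\beta_c$ in a uniform field $h>0$ satisfies
\begin{equation}\label{eq:isotherm}
m(\beta_c,h)\le Ch^{1/3}.
\end{equation}

\begin{corollary}\label{cor:sub}
For all $d\ge2$ and $\beta<\beta_c$, we have $\chi^\T(\beta)\le\chi(\beta)$ and
\[
\tau^\T_\beta(x)\le\sum_{n\in\Z^d}\tau_\beta(x+rn)\le\tau_\beta(x)+(8d)^d\,\frac{\chi(\beta)}{r^d}.
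\]
\end{corollary}
\begin{proof}
The first displayed inequality is Corollary \ref{cor:images} for the covering $\Z^d\to\T$, and summing it over $x$ compares the susceptibilities. The second is trivial if $r<4d$. Otherwise let $s=\lfloor r/(4d)\rfloor\ge r/(8d)$, and consider the disjoint boxes $B_n=sn+\{0,\dots,s-1\}^d$. For $n\ne0$ and $z\in B_n$,
\[
d|z|\le2ds|n|\le r|n|/2\le|x+rn|.
\]
By (\ref{eq:mms}), $\tau_\beta(x+rn)\le s^{-d}\sum_{z\in B_n}\tau_\beta(z)$. Sum over $n\neq0$.
\end{proof}

At $\beta_c$ the sum over images diverges. We reach the critical point by using Theorem \ref{thm:main} in a nonzero field.

\begin{theorem}\label{thm:torus}
Let $d>4$ and $\beta\le\beta_c$, and let $M=\sum_{x\in\T}\sigma_x$ in the zero-field model on $\T$. For all $r\ge3$, $s>0$, and $x\in\T$,
\begin{align}
\Pr\big(|M|\ge s\,r^{3d/4}\big)&\le2e^{-cs^4},\label{eq:tail}\\
\chi^\T(\beta)&\le Cr^{d/2},\label{eq:chi}\\
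\tau^\T_\beta(x)&\le C\big((1+|x|)^{2-d}+r^{-d/2}\big).\label{eq:plateau}
\end{align}
\end{theorem}
\begin{proof}
For $h>0$, the derivative of $\log\av{e^{hM}}$ is $r^d$ times the magnetization of $\T$ in the uniform field $h$. By Theorem \ref{thm:main}, monotonicity, and (\ref{eq:isotherm}), it is at most $Cr^dh^{1/3}$. Integrating up to $h=\lambda r^{-3d/4}$ gives
\[
\av{\exp(\lambda r^{-3d/4}M)}\le\exp(C\lambda^{4/3})\qquad(\lambda>0).
\]
Markov's inequality with $\lambda=(s/(2C))^3$, together with the symmetry of $M$, gives (\ref{eq:tail}). Since $\chi^\T(\beta)=r^{-d}\av{M^2}$, the bound (\ref{eq:chi}) follows.

For (\ref{eq:plateau}), put
\[
g(x)=(1+|x|)^{2-d}+r^{-d/2},\qquad K(\beta)=\max_{x\in\T}\frac{\tau^\T_\beta(x)}{g(x)}.
\]
As $K$ is nondecreasing, it suffices to bound $K(\beta_c)$. We may assume that $r$ is large enough for $\beta_*=\beta_c-r^{-d/2}$ to be positive. Corollary \ref{cor:sub} and (\ref{eq:known}) give $K(\beta_*)\le C$. By the Lebowitz inequality,
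\[
\frac{\partial}{\partial\beta}\tau^\T_\beta(x)\le\sum_{(a,b)}\tau^\T_\beta(a)\,\tau^\T_\beta(x-b),
\]
where the sum is over ordered pairs of adjacent vertices of $\T$. In each term, one of $1+|a|$ and $1+|x-b|$ is at least $(1+|x|)/2$. The corresponding factor is at most $2^{d-2}K(\beta)g(x)$, and summing the other factor gives at most $2d\,\chi^\T(\beta)$ in each of the two cases. By (\ref{eq:chi}), the derivative is at most $Cr^{d/2}K(\beta)g(x)$. Hence
\[
K(\beta)\le K(\beta_*)+Cr^{d/2}\int_{\beta_*}^{\beta}K(\beta')\,d\beta'\qquad(\beta_*\le\beta\le\beta_c).
\]
The interval has length $r^{-d/2}$, so Gr\"onwall's inequality gives $K(\beta_c)\le e^CK(\beta_*)$.
\end{proof}

Liu, Panis, and Slade \cite{lps} proved that, for $d>4$, large $r$, and $\beta=\beta_c-Cr^{-d/2}$ with a suitable $C$, one has $\tau^\T_\beta(x)\ge cr^{-d/2}$ for all $x$ outside a bounded neighborhood of the origin. By monotonicity in $\beta$, the same holds at $\beta_c$. The plateau in (\ref{eq:plateau}) therefore has the correct height, and
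\[
cr^{d/2}\le\chi^\T(\beta_c)\le Cr^{d/2}\qquad(d>4),
\]
as predicted in \cite{bnpy,bz}.

\subsection{Beyond the Ising Model}

The partition function inequality of \cite{ruozzi} needs only log-supermodularity, and it also holds for the ferromagnetic Potts model \cite{ruozzi2}. Two examples show that the comparisons proved here need more.

First, the GHS inequality is itself an infinitesimal case of Theorem \ref{thm:main}. Take a finite ferromagnet and distinct vertices $a,b$. Form $G$ by adding $\varepsilon$ to the coupling $J_{ab}$. Form $H$ from two copies of the original ferromagnet by joining $a$ in each copy to $b$ in the other, with coupling $\varepsilon$. The magnetizations of $G$ and $H$ agree at $\varepsilon=0$. Comparing their derivatives there gives
\[
\Cov(\sigma_x,\sigma_a\sigma_b)\le\av{\sigma_b}\Cov(\sigma_x,\sigma_a)+\av{\sigma_a}\Cov(\sigma_x,\sigma_b),
\]
which says that $\Cov(\sigma_x,\sigma_a)$ is nonincreasing in $h_b$.

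Second, Corollary \ref{cor:images} fails for the $q$-state Potts model for every $q\ge3$. Give agreeing neighbors weight $e^\beta$, and put $t=(e^\beta-1)/(e^\beta+q-1)$. On a cycle of length $n$, the two-point function $(q\Pr(\sigma_0=\sigma_j)-1)/(q-1)$ equals
\[
\frac{t^j+t^{n-j}+(q-2)t^n}{1+(q-1)t^n}.
\]
For opposite vertices of the $4$-cycle this is $2t^2+(q-2)t^4+O(t^6)$. The sum over the corresponding fiber of the $8$-cycle is $2t^2+O(t^6)$, which is smaller for small $t$. So no argument valid for all random-cluster models with $q\ge1$ can prove Corollary \ref{cor:images}.

\section{Conclusions}

Unwinding the cycles of an Ising ferromagnet cannot decrease any magnetization, and under the hypotheses of Theorem \ref{thm:strict} it strictly raises the critical temperature. The comparison also transfers infinite-volume bounds to periodic systems, and above four dimensions the resulting bound on the critical susceptibility is sharp up to a constant.

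Several questions remain. It would be natural to interpolate between the percolation and Ising theorems through the random-cluster models with $1<q<2$; our method would need an analog of Lemma \ref{lem:submod} for them. The Potts example concerns correlations, and it leaves open whether the critical temperature is monotone under covers for $q\geq3$. Finally, Watanabe \cite{watanabe} has conjectured a covering inequality for the first Lee--Yang zero. That conjecture concerns imaginary fields, for which the random set in the proof of Theorem \ref{thm:chord} no longer has a probability law, and our results do not settle it.

\end{document}
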